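# A Kraft Inequality and the Optimal Cost of Unbiased Quantum State Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimate of a quantum state should be a density operator, and it should be correct on average. With a fixed number of copies these two demands are incompatible. Here we let the number of copies depend on the data and determine, for each full-rank state $\rho$ separately, how many are needed to meet both. Up to universal constants, the optimal expected number is $\operatorname{tr}\rho^{-1}+(\operatorname{tr}\sqrt\rho)^2/\rho_{\min}$, where $\rho_{\min}$ is the smallest eigenvalue. One scheme attains this cost at all states, and no scheme does better at even a single state. We also determine all higher moments, which are governed by Rényi entropies. Behind these formulas is a Kraft inequality for the numbers of copies spent on the different eigenvectors.

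## I. Introduction

*Quantum State Tomography (QST)* turns measurements on copies of an unknown state $\rho$ into an estimate $\hat\rho$. Two properties of such an estimate are particularly desirable. It should be *physical*, i.e., a density operator, so that quantities such as entropies make sense. It should also be *unbiased*, i.e., $\mathbb E\hat\rho=\rho$, so that errors average out over repeated experiments.

The established estimators have only one of these properties. Maximum likelihood, Bayesian means and projected least squares [1–3] are physical but biased. Linear inversion is unbiased but can have negative eigenvalues. The same holds for the recent unbiased estimators based on collective measurements [4, 5]. Schwemmer *et al.* [6] proved that every physical estimator based on a finite experiment is biased, and found that the bias can exceed the reported error bars.

Wang, Scholz and Renner met this problem in their work on confidence polytopes [7]. Truncating a polytope at the boundary of the state space biases the estimates drawn from it, an effect which they call, following Caves, *quantum gerrymandering*. They asked whether and how it can be avoided, and expected the answer to depend on the geometry of that boundary.

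Classical statistics suggests letting the data decide when the experiment ends. This is the idea behind Haldane's *inverse sampling* [8] and the theory of *Bernoulli factories* [9–13], of which a version with quantum coins is also known [14]. These works do not treat estimates constrained to be positive matrices. In particular, they do not tell us which features of a quantum state make its bias expensive to remove.

In this paper, we answer that question. We show that bias can be removed exactly at all full-rank states, and we find the optimal cost of doing so *state by state*. The result has the form of a source coding theorem. If $n_j$ copies are spent on the $j$-th eigenvector, then $\sum_j1/n_j$ is bounded by the smallest eigenvalue. Conversely, allocations that satisfy such a bound with a constant margin can be implemented. Optimising the allocation produces Rényi entropies, as in Campbell's theorem on codeword lengths [15].

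Section II introduces sequential schemes and states the main result, Theorem 1. Section III presents the Kraft inequality and the matching construction. In Section IV we compare the result to estimators with a fixed sample size, and Section V discusses limitations. The proofs are given in the appendices.

## II. The Cost of Unbiased Physical Estimates

Let $\mathcal H=\mathbb C^d$ with $d\ge2$. A *sequential scheme* receives copies of $\rho$ one at a time and may keep them in a quantum memory. After each copy it applies an arbitrary quantum instrument. It then either requests another copy, or halts and outputs a classical description of a density operator $\hat\rho$. The number of copies used is denoted by $N$. The output is thus physical by definition.

We call the scheme *unbiased* if, for every full-rank $\rho$, it halts almost surely and
$$\mathbb E_\rho\,\hat\rho=\rho .$$
Operationally, a distant party who is told $\hat\rho$ and prepares that state obtains an exact copy of $\rho$. The restriction to full rank is necessary: Appendix B shows that an unbiased scheme never halts on a singular state.

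Write $\rho_1\ge\dots\ge\rho_d>0$ for the eigenvalues of $\rho$ and $|j\rangle$ for its eigenvectors. For $p\ge1$, put $\|N\|_p=(\mathbb E_\rho N^p)^{1/p}$ and
$$R_p(\rho)=(\operatorname{tr}\rho^\alpha)^{1/(1-\alpha)},\qquad\alpha=\frac1{1+p}.$$
This is the exponential of the Rényi entropy of order $\alpha$. It is nondecreasing in $p$, starts at $R_1=(\operatorname{tr}\sqrt\rho)^2$, and tends to $d$.

**Theorem 1.** *Let $p\ge1$.*

*(a) Every unbiased scheme satisfies, at every full-rank state $\rho$,*
$$\|N\|_p\ \ge\ \max\Big\{\operatorname{tr}\rho^{-1},\ \Big(1-\frac1d\Big)^2\,\frac{R_p(\rho)}{\rho_d}\Big\}.$$

*(b) For every $\varepsilon\in(0,1]$ there is an unbiased scheme, depending only on $d$, $p$ and $\varepsilon$, which satisfies at every full-rank state $\rho$*
$$\mathbb E_\rho\|\hat\rho-\rho\|_1\le\varepsilon\qquad\text{and}\qquad\|N\|_p\le C_p\Big(\operatorname{tr}\rho^{-1}+\frac{R_p(\rho)}{\varepsilon^2\rho_d}\Big).$$
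*The constant $C_p$ depends only on $p$.*

*Proof.* See Appendix B for (a) and Appendix D for (b). ∎

The case $p=1$ deserves a separate statement.

**Corollary 1.** *Up to universal constant factors, the optimal expected number of copies for an unbiased physical estimate is*
$$\operatorname{tr}\rho^{-1}+\frac{(\operatorname{tr}\sqrt\rho)^2}{\rho_d}.$$
*A single scheme attains it at all full-rank states.*

The lower bound involves neither a prior nor a worst case. It holds at $\rho$ even for a scheme designed with this particular state in mind. Table I gives examples.

| State | $\operatorname{tr}\rho^{-1}$ | $R_1/\rho_d$ | optimal $\mathbb EN$ | optimal $\sqrt{\mathbb EN^2}$ |
|---|---|---|---|---|
| maximally mixed | $d^2$ | $d^2$ | $d^2$ | $d^2$ |
| pure, with white noise of weight $\eta$ | $d^2/\eta$ | $d^2+d/\eta$ | $d^2/\eta$ | $d^2/\eta$ |
| $\rho_1=\dots=\rho_{d-1}$, $\rho_d=d^{-3}$ | $d^3$ | $d^4$ | $d^4$ | $d^4$ |
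| $\rho_2=\dots=\rho_{d-1}=d^{-2}$, $\rho_d=d^{-3}$ | $d^3$ | $d^3$ | $d^3$ | $d^{7/2}$ |

**Table I. Orders of magnitude for large $d$.** The last two states have the same smallest eigenvalue, yet their expected costs differ by a factor $d$. For the last state, any scheme with optimal mean must occasionally run for much longer than its mean.

## III. Allocating Copies to Eigenvectors

Suppose that we prepare $\hat\rho$ and measure it in the eigenbasis of $\rho$. For an unbiased scheme, outcome $j$ has probability $\rho_j$. Conditioned on this outcome, the expected number of copies used is
$$n_j=\frac1{\rho_j}\,\mathbb E_\rho\big[N\,\langle j|\hat\rho|j\rangle\big].$$

**Theorem 2 (Kraft inequality).** *For every unbiased scheme and every full-rank $\rho$ with $\mathbb E_\rho N<\infty$,*
$$\sum_{j<d}\frac1{n_j}\le\rho_d .$$

*Proof.* See Appendix B. ∎

The intuition is as follows. An estimate of $|j\rangle$ based on $n_j$ copies has squared overlap about $1/(n_j\rho_j)$ with $|d\rangle$. It is reported with weight $\rho_j$, and so contributes $1/n_j$ to the mean of $\langle d|\hat\rho|d\rangle$. Positivity prevents these contributions from cancelling, and unbiasedness limits their sum to $\rho_d$.

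For the converse we use weak Schur sampling [16]. After each new copy, we measure the Young diagram $\lambda^{(n)}$ of all $n$ copies received so far. The diagram grows by one box at a time, and its last row serves as a clock:
$$\tau_m=\min\{n:\lambda^{(n)}_d\ge m\}.$$
The time $\tau_m$ is of order $\operatorname{tr}\rho^{-1}+m/\rho_d$. Spending $m_j$ ticks of this clock on the $j$-th eigenvector therefore turns the Kraft inequality into a condition that no longer involves $\rho$.

**Theorem 3.** *There are universal constants $c_0,C>0$ with the following property. For all positive integers $m_1\le\dots\le m_d$ with $\sum_j1/m_j\le c_0$, there is an unbiased scheme such that, for all full-rank $\rho$ and all $n\ge1$,*
$$\Pr[N>n]\le2\sum_j\rho_j\Pr[\tau_{m_j}\ge n]+\min\Big\{1,\frac{Cd^2}n\Big\}\Pr[\tau_{m_1}\le n<\tau_{m_d}].\tag{1}$$
*If $m_1=\dots=m_{j_0}$, then moreover*
$$\mathbb E\|\hat\rho-\rho\|_1\le C\Big(\sqrt{R_1(\rho)/m_1}+\sum_{j>j_0}\rho_j\Big).\tag{2}$$

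*Proof.* See Appendix C. ∎

The scheme delivers $\rho$ in instalments. Runs that stop early account for the large eigenvalues. The small eigenvalues are left to the rarer runs that continue, which also correct for the overlap errors of the early ones. For Theorem 1, the thresholds $m_j$ are chosen from a rough preliminary estimate of the spectrum. An error in that estimate cannot introduce bias, because every admissible choice of thresholds gives an unbiased scheme.

## IV. Comparison to Fixed-Size Estimators

The closest earlier construction is the debiased version of Keyl's estimator [17], due to Pelecanos, Spilecki and Wright [4]. For a diagram with distinct rows, its eigenvalues are $(\lambda_i+d+1-2i)/n$. These are nonnegative only if $\lambda_d\ge d-1$. The obvious remedy is to wait until the last row is that long, which corresponds to Theorem 3 with all thresholds of order $d$. This costs order $d/\rho_d$ copies at every state. By Theorem 1, it can be too expensive by a factor $d$, as in the last row of Table I. The quantity $d/\rho_d$ is instead the limit of $R_p/\rho_d$ as $p\to\infty$.

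If bias is tolerated, QST to trace-norm error $\varepsilon$ needs order $d^2/\varepsilon^2$ copies in the worst case [18, 19]. For states whose eigenvalues are all of order $1/d$, Theorem 1(b) gives the same order. Removing the bias becomes more expensive only near the boundary.

There, the two terms of Corollary 1 have different origins. The term $R_1/\rho_d$ comes from the Kraft inequality. The term $\operatorname{tr}\rho^{-1}$ is the expected time needed to prove, with no possibility of error, that $\rho$ has full rank. This task is related to one-sided rank testing [20]. Such a proof requires a joint measurement on at least $d$ copies (Appendix B). Consequently, no processing of the single-copy data considered in [7] removes the bias at all full-rank states, even with adaptive measurements and an unbounded sample size.

## V. Discussion

The cost of avoiding quantum gerrymandering does depend on the geometry of the boundary, as anticipated in [7]. The distance to the boundary alone does not determine it. The rest of the spectrum enters through $\operatorname{tr}\rho^{-1}$ and through a Rényi entropy, whose order is set by how strongly one penalises long runs.

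Our results concern the number of copies. We have not optimised the constants or analysed the gate complexity of the measurements. Theorem 1 is tight for each fixed accuracy $\varepsilon$, but we do not claim that its dependence on $\varepsilon$ is optimal at every state. Finding that dependence, and the analogous law for quantum channels, are natural next steps.

# Appendices

Throughout, $T=\operatorname{tr}\rho^{-1}$. The constants in $O(\cdot)$ and $\lesssim$ are universal, except in Appendix D, where they may depend on $p$.

## A. The Growing Young Diagram

We first collect standard facts on Schur–Weyl duality and the RSK correspondence (see [21–23]).

The space $\mathcal H^{\otimes n}$ decomposes into blocks $V_\lambda\otimes\mathbb C^{f^\lambda}$, with projectors $\Pi_\lambda$. Here $V_\lambda$ is an irreducible representation of $U(d)$ and
$$f^\lambda=n!\,\frac{\prod_{i<j}(l_i-l_j)}{\prod_il_i!},\qquad l_j=\lambda_j+d-j.$$
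If the diagram is measured after every copy, each path ending in $\lambda$ has probability $s_\lambda(\rho)$, the Schur polynomial. Given the path, a uniformly random permutation leaves the copies in the state proportional to $\Pi_\lambda\rho^{\otimes n}$.

The diagrams thus form a Markov chain. Given $\lambda^{(n)}=\lambda$, the previous diagram is $\lambda-e_k$ with probability $q_k=f^{\lambda-e_k}/f^\lambda$, where $q_k=0$ if $\lambda-e_k$ is not a diagram. In particular,
$$nq_d=\lambda_d\prod_{j<d}\Big(1+\frac1{l_j-l_d}\Big)\ge\lambda_d.\tag{3}$$

The chain has the same law as the RSK shapes of a word with independent letters, in which letter $j$ has probability $\rho_j$. In this model:

- $\sum_{j>r}\lambda_j$ is at most the number of letters larger than $r$;
- $\lambda_d$ is the maximal number of disjoint subsequences $(d,d-1,\dots,1)$;
- if there are $m$ disjoint subsequences $(j,j-1,\dots,1)$, then $\lambda_j\ge m$.

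Hence $\tau_1$ is a sum of independent geometric variables with means $1/\rho_j$, and $\mathbb E\tau_1=T$. Also, $\tau_m$ is at least the waiting time for the $m$-th letter $d$. The waiting time $W$ for the $m$-th letter $j$ satisfies the inverse sampling identities [8]
$$\mathbb E\frac{m-1}{W-1}=\rho_j\quad(m\ge2),\qquad\mathbb E\frac{(m-1)(m-2)}{(W-1)(W-2)}=\rho_j^2\quad(m\ge3).\tag{4}$$

**Lemma 1.** *Let $T_j=\sum_{i\le j}1/\rho_i$. There is a universal $c>0$ such that, for all integers $m\ge1$,*
$$\Pr[\lambda^{(n)}_j<m]\le2\exp\Big(-\frac{cn}{T_j+m/\rho_j}\Big).$$
*In particular, $\|\tau_m\|_q\le C_q(T+m/\rho_d)$ for every $q>0$.*

*Proof.* We use the known link between RSK and queues in series [23]. Consider initially empty queues $j-1,\dots,1$. Each letter $j$ injects a customer with probability $1/2$. Each letter $i<j$ moves one customer, if there is one, out of queue $i$ and onwards. The customers that leave the system mark disjoint subsequences $(j,\dots,1)$.

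The product of geometric laws with ratios $\rho_j/(2\rho_i)$ is stationary for the queue lengths [24], and the updates are monotone in these lengths. The expected number of waiting customers is therefore at most $\rho_jT_j$ at all times. By the inequalities of Markov and Chebyshev, a block of $O(T_j+m/\rho_j)$ letters lets $m$ customers leave with probability at least $1/2$. Apply this to consecutive disjoint blocks. ∎

## B. Proofs of the Lower Bounds

A scheme defines positive operator-valued measures $M_n$ on $\mathcal H^{\otimes n}$ such that
$$\Pr[N=n,\ \hat\rho\in d\sigma]=\operatorname{tr}[M_n(d\sigma)\rho^{\otimes n}].$$
Their totals $\overline M_n$ satisfy $\sum_{k\le n}\overline M_k\otimes\mathbf 1\le\mathbf 1$. For an outcome $\omega=(n,\sigma)$, write $M_n(d\sigma)=M_\omega\,\mu(d\omega)$ with $\operatorname{tr}M_\omega=1$. Let $F(Z)=\operatorname{tr}[M_\omega Z^{\otimes n}]$, suppressing the index $\omega$. This polynomial is homogeneous of degree $n$, and it is strictly positive at full-rank states.

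### Proof of Theorem 2

The argument combines a sequential Cramér–Rao bound in the spirit of [25, 26] with the second derivative of the unbiasedness condition. All derivatives are taken at $\rho$.

*Step 1: differentiation.* We claim that, for all traceless matrices $H,H'$,
$$\int DF[H]\,\sigma\,d\mu=H,\qquad\int D^2F[H,H']\,\sigma\,d\mu=0,\tag{5}$$
with absolutely convergent integrals. By linearity and polarisation, it suffices to treat a Hermitian $H=H'$ so small that $\rho\pm H$ are full-rank states.

Prepare the $k$-th copy in the state $\rho+s_kH$, where the $s_k$ are independent signs with mean $t$. This simulates the state $\rho+tH$. Let $S=\sum_{k\le N}s_k$. The likelihood ratio with respect to $t=0$ is
$$L_t=\prod_{k\le N}(1+ts_k),\qquad\log L_t=tS-\tfrac12t^2N+O(|t|^3N).$$
We take expectations at $t=0$. Wald's identities give $\mathbb ES=0$ and $\mathbb ES^2=\mathbb EN$. Moreover, $\mathbb EL_t=1$, because the scheme halts on $\rho+tH$.

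As $t\to0$, the nonnegative variables $(L_t-1-\log L_t)/t^2$ converge almost surely to $S^2/2$. Their means converge to $\mathbb EN/2=\mathbb ES^2/2$. By Scheffé's lemma they converge in $L^1$. Hence
$$L_t=1+tS+\tfrac12t^2(S^2-N)+o(t^2)\qquad\text{in }L^1 .$$
Since $\mathbb E[L_t\hat\rho]=\rho+tH$, we get $\mathbb E[S\hat\rho]=H$ and $\mathbb E[(S^2-N)\hat\rho]=0$. Finally, $\mathbb E[L_t|\omega]=F(\rho+tH)/F(\rho)$ is a polynomial identity in $t$. It gives $\mathbb E[S|\omega]=DF[H]/F$ and $\mathbb E[S^2-N|\omega]=D^2F[H,H]/F$, which proves (5).

*Step 2: an inequality for each outcome.* For any matrix $H$, let $J$ be the sum of the operators $H\rho^{-1}$ acting on the individual copies. Then $DF[H]=\operatorname{tr}[M_\omega J\rho^{\otimes n}]$, and Cauchy–Schwarz yields
$$\frac{|DF[H]|^2}F\le\operatorname{tr}[M_\omega J\rho^{\otimes n}J^\dagger]=D^2F[H,H^\dagger]+DF[H\rho^{-1}H^\dagger].\tag{6}$$

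*Step 3: choice of directions.* Let $H_j=|d\rangle\langle j|$ and let $b_j$ be real, for $j<d$. Write $\sigma=\sum_vvv^\dagger$, where $v$ runs over the columns of $\sqrt\sigma$, and put $H_v=\sum_jb_j\bar v_jH_j$. By (5),
$$\sum_jb_j=\int\sum_jb_j\,\sigma_{dj}\,DF[H_j]\,d\mu=\int\sum_vv_d\,DF[H_v]\,d\mu .$$
Apply Cauchy–Schwarz, the identity $\int\sigma_{dd}F\,d\mu=\rho_d$, and (6). This gives
$$\Big(\sum_jb_j\Big)^2\le\rho_d\int\Big(\sum_{j,k}b_jb_k\,\sigma_{kj}\,D^2F[H_j,H_k^\dagger]+\sum_j\frac{b_j^2\sigma_{jj}}{\rho_j}\,DF\big[|d\rangle\langle d|\big]\Big)d\mu .$$
The first sum integrates to zero by (5). By homogeneity, $DF[|d\rangle\langle d|]=nF+DF[|d\rangle\langle d|-\rho]$. Using (5) again, the second sum integrates to $\sum_jb_j^2(n_j-1)$. In particular $n_j>1$, and the choice $b_j=1/n_j$ proves the theorem. ∎

### Proof of Theorem 1(a)

We may assume $\mathbb EN<\infty$. Jensen's inequality gives $\mathbb EN^p=\sum_j\mathbb E[N^p\hat\rho_{jj}]\ge\sum_j\rho_jn_j^p$. By Hölder's inequality and Theorem 2,
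$$\Big(1-\frac1d\Big)\operatorname{tr}\rho^\alpha\le\sum_{j<d}(\rho_jn_j^p)^\alpha\Big(\frac1{n_j}\Big)^{1-\alpha}\le(\mathbb EN^p)^\alpha\rho_d^{1-\alpha}.$$
Since $p\alpha=1-\alpha\ge1/2$, this is the second bound.

For the first bound, fix $n$. The inequality $\int_{N=n}F(\rho)\,\sigma\,d\mu\le\rho$ holds at full-rank states, and hence by continuity at all states. Apply it to $\rho_u=(\mathbf 1-|u\rangle\langle u|)/(d-1)$, for a unit vector $u$, to get
$$\int_{N=n}F(\rho_u)\,\langle u|\sigma|u\rangle\,d\mu=0 .$$
For each $\sigma$, the factor $\langle u|\sigma|u\rangle$ is positive for almost all $u$. By Fubini's theorem,
$$\int\operatorname{tr}[\overline M_n\,\rho_u^{\otimes n}]\,du=0.\tag{7}$$
The operator $\int\rho_u^{\otimes n}du$ is a combination, with positive coefficients, of the $\Pi_\lambda$ with $\lambda_d=0$. So $\overline M_n$ is supported on $Q_n=\sum_{\lambda_d\ge1}\Pi_\lambda$. In particular, the scheme never halts on a singular state.

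Since $Q_k\otimes\mathbf 1\le Q_n$ for $k\le n$, it follows that $\sum_{k\le n}\overline M_k\otimes\mathbf 1\le Q_n$. Thus $\Pr[N\le n]\le\Pr[\tau_1\le n]$, and $\|N\|_p\ge\mathbb E\tau_1=T$. ∎

**Remark.** Suppose that a scheme measures fewer than $d$ copies at a time and keeps only classical records in between. Then $\overline M_n$ is a mixture of tensor products of positive operators, each acting on $k<d$ copies. For each nonzero factor $M$, the analytic function $u\mapsto\operatorname{tr}[M\rho_u^{\otimes k}]$ has positive mean because $Q_k=0$. It is therefore positive almost everywhere. Hence (7) forces $\overline M_n=0$ for all $n$, so no such scheme is unbiased.

## C. Construction of the Schemes

### 1. Residual operators

Adjoin to the $n$ copies an auxiliary system $\overline{\mathcal H}$, labelled $0$, on which $U$ acts as $\bar U$. For an operator $K$ on the joint space, put
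$$K[\rho]=\big(\operatorname{tr}_{1\dots n}[\rho^{\otimes n}K]\big)^{\mathsf T}.$$
Call $K$ *separable* if it is a sum or integral of terms $M\otimes\bar\sigma$, with $M\ge0$ and $\sigma$ a state. We write $K\succcurlyeq K'$ if $K-K'$ is separable.

If $K$ involves $n-1$ copies, $\operatorname{Sym}K$ denotes the operator obtained by adding the identity on copy $n$ and averaging over all permutations of the $n$ copies. Both $\operatorname{Sym}$ and compression by $\Pi_\lambda$ preserve separability.

Let $\Phi_k=\sum_{i,j}|i\rangle\langle j|_k\otimes|i\rangle\langle j|_0$ and $X_n=\sum_{k\le n}\Phi_k$. Then $X_n[\rho]=n\rho$ and $\operatorname{Sym}X_{n-1}/(n-1)=X_n/n$.

The next lemma is an operator version of the envelope method for Bernoulli factories [10, 11]. The operator $K_n$ represents the part of $\rho$ that has not yet been delivered.

**Lemma 2.** *Let $K_n\ge0$, for $n\ge1$, commute with permutations of the copies and with all $U^{\otimes n}\otimes\bar U$. Suppose that $K_1=X_1$ and that*
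$$\Delta_n:=\operatorname{Sym}K_{n-1}-K_n\succcurlyeq0\qquad(n\ge2).$$
*Write $\operatorname{tr}_0K_n=\sum_\lambda t(\lambda)\Pi_\lambda$. Then there is a scheme with*
$$\Pr[N>n]=\mathbb E\,t(\lambda^{(n)}),\qquad\mathbb E[\hat\rho\,\mathbf 1_{N\le n}]=\rho-K_n[\rho].$$

*Proof.* By Schur–Weyl duality, $\operatorname{tr}_0K_n$ has the stated form, and likewise $\operatorname{tr}_0\Delta_n=\sum_\lambda s(\lambda)\Pi_\lambda$. The coefficients are nonnegative and satisfy $s(\lambda)+t(\lambda)=\sum_kq_kt(\lambda-e_k)$.

Measure the diagram after each copy. At a diagram $\lambda$ with $n\ge2$ boxes, halt with probability $s/(s+t)$. By induction, the scheme reaches $\lambda$ with probability $(s+t)\Pr[\lambda^{(n)}=\lambda]$, and continues beyond it with probability $t\Pr[\lambda^{(n)}=\lambda]$.

On halting, take any separable decomposition $\Pi_\lambda\Delta_n=\int M_x\otimes\bar\sigma_x\,dx$. Then $\int M_x\,dx=s\Pi_\lambda$. Permute the copies at random, measure the POVM $M_x/s$, and output $\sigma_x$. The outcome $x$ has overall probability density $\operatorname{tr}[M_x\rho^{\otimes n}]$. Hence $\mathbb E[\hat\rho\mathbf 1_{N=n}]=K_{n-1}[\rho]-K_n[\rho]$, and the sum over $n$ telescopes. ∎

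### 2. A test for separability

Fix a block $\lambda$ and write $X=X_n$. By Pieri's rule, $V_\lambda\otimes\overline{\mathcal H}$ is the sum of those $V_{\lambda-e_k}$ for which $\lambda-e_k$ is a dominant weight. Let $P_k$ be the corresponding projectors. Comparing quadratic Casimir operators gives $X=\sum_kl_kP_k$. In particular, $X\ge\lambda_d$.

Let $|\lambda\rangle\in V_\lambda$ be the highest weight vector, and let $M_U=\dim V_\lambda\cdot U|\lambda\rangle\langle\lambda|U^\dagger\otimes\mathbf 1_{f^\lambda}$ be Keyl's POVM [17]. For $w\in\mathbb R^d$ define
$$[w]=\int M_U\otimes\overline{U\operatorname{diag}(w)U^\dagger}\,dU.$$
For $e=(1,\dots,1)$, the operator $[e]$ is the identity. Moreover, $\operatorname{tr}_0[w]=\sum_iw_i$, and $[w]$ is separable whenever $w\ge0$.

**Lemma 3.** *We have $X[w]=[Aw]$, where $(Aw)_i=l_iw_i-\sum_{j<i}w_j$.*

This is the triangular matrix of Perelomov and Popov [27]. The case $w=e$ gives the eigenvalue correction of [4].

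*Proof.* Write $X=\sum_{i,j}E_{ij}\otimes|i\rangle\langle j|$, with $E_{ij}$ the Lie algebra generators, and let $\psi=|\lambda\rangle\langle\lambda|$. Since $X$ commutes with the group action, we may multiply by $X$ before averaging. The highest weight conditions give
$$X\big(\psi\otimes|j\rangle\langle j|\big)=\lambda_j\,\psi\otimes|j\rangle\langle j|+\sum_{i>j}[E_{ij},\psi]\otimes|i\rangle\langle j|.$$
Commutators with the total generator $E_{ij}\otimes\mathbf 1-\mathbf 1\otimes|j\rangle\langle i|$ average to zero. So the $i$-th term has the same average as $\psi\otimes(|j\rangle\langle j|-|i\rangle\langle i|)$. Thus $X[e_j]=[\,l_je_j-\sum_{i>j}e_i\,]$. ∎

For a rational function $f$ without poles in $[0,\infty)$, we obtain $f(X)=[f(A)e]$. We call $f(A)e$ the *symbol* of $f(X)$. An operator with a nonnegative symbol is separable. Solving the triangular system $(A+a)w=e$ gives
$$1+\operatorname{tr}_0(X+a)^{-1}=\pi_\lambda(a):=\prod_j\Big(1+\frac1{l_j+a}\Big).\tag{8}$$

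For $a\ge2d$, expand $(A+a)^{-1}$ in a Neumann series around its diagonal. In the maximal row sum norm, this shows
$$\|(A+a)^{-1}\|\le2/a,\qquad\|A(A+a)^{-1}\|\le3.\tag{9}$$
Entrywise, it shows
$$A(A+a)^{-1}=\operatorname{diag}(\xi)-B,\qquad\xi_i=\frac{l_i}{l_i+a},\qquad0\le B_{ij}\le\frac2{l_j+a}.\tag{10}$$
Let $Y_a=X(X+a)^{-1}$. By (10), the symbols $y$ of $Y_a$ and $z$ of $Y_a^2$ satisfy
$$\xi_i-\frac{2d}a\le y_i\le\xi_i,\qquad z_i\ge\xi_i^2-\frac2a\Big(d\xi_i+\sum_j\xi_j\Big),\qquad y_i-z_i\le\xi_i(1-\xi_i)+\frac{2d}a.\tag{11}$$

### 3. Adding one copy

Our residuals are built from the soft truncation $h_a(x)=ax/(x+a)$. Note that $h_a(X)=aY_a$ and $\partial_ah_a(X)=Y_a^2$. The effect of a new copy on these operators can be computed exactly.

**Lemma 4.** *Let $\lambda'=\lambda-e_k$ be a diagram and let $a>1$. On the block $\lambda$, we have $nq_k=\operatorname{tr}_0(XP_k)$ and*
$$n\operatorname{Sym}\big(\Pi_{\lambda'}h_a(X_{n-1})\big)=nq_k\,h_a(X)-Xg_a(X)P_k,\qquad g_a(x)=\frac{a^2\pi_\lambda(a)}{(x+a)^2-1}.\tag{12}$$

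*Proof.* On the range of $\Phi_n$, the group acts only on the first $n-1$ copies. Thus $\Pi_{\lambda'}\Phi_n$ equals $\Phi_n$ times the $\lambda'$-isotypic projector of the whole system. That projector commutes with permutations, so on the block $\lambda$
$$n\operatorname{Sym}(\Pi_{\lambda'}\Phi_n)=XP_k,$$
where $\operatorname{Sym}$ is just the permutation average. Also, $\operatorname{Sym}\Pi_{\lambda'}=q_k$ on this block. Taking $\operatorname{tr}_0$ gives the first claim.

Put $G=(X_n+a)^{-1}$ and $G'=(X_{n-1}+a)^{-1}$, and work on the range of $\Pi_{\lambda'}$. By (8), $\Phi_nG'\Phi_n=(\pi_{\lambda'}(a)-1)\Phi_n$. The resolvent identities $G'-G=G\Phi_nG'=G'\Phi_nG$ then give
$$G'=G+\pi_{\lambda'}(a)\,G\Phi_nG.$$
Average this over permutations. Then use $h_a(x)=a-a^2/(x+a)$ and
$$\frac{\pi_{\lambda'}(a)}{(l_k+a)^2}=\frac{\pi_\lambda(a)}{(l_k+a)^2-1}.\qquad∎$$

### 4. Removing the largest eigenvalues

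For an integer $1\le r\le d/4$, define
$$b_r(\lambda)=\frac1r\max_{s\ge4d}\Big[\sum_jh_s(l_j)-r(s-4d)\Big],\qquad a_r(\lambda)=b_r(\lambda)+\frac{\kappa d^2}r.$$
The universal constant $\kappa\ge4$ is fixed below. Since $b_r\ge0$, we have $a_r\ge16d$ and $d^2/a_r\le r/4$. Let $H^{(r)}_n$ be the operator that equals $h_{a_r(\lambda)}(X_n)$ on each block $\lambda$.

**Lemma 5.** *There are universal constants $\kappa$ and $c_1>0$ such that the following hold.*

*(i) With $a=a_r(\lambda)$, we have $a\ge\lambda_d$ and*
$$\sum_jh_a(l_j)\le2ra\le2\sum_{j>r}\lambda_j+O(d^2).$$
*In particular, $\sum_j\xi_j\le2r$.*

*(ii) The symbols of $X-H^{(r)}$ and, for even $r$, of $H^{(r/2)}-H^{(r)}$ have all entries at least $-5r$.*

*(iii) $n\operatorname{Sym}H^{(r)}_{n-1}-(n-1)H^{(r)}_n\succcurlyeq-c_1r\,\mathbf 1$.*

*Proof of (i).* The bound $a\ge\lambda_d$ is clear if $\lambda_d\le4d$. Otherwise, the choice $s=\lambda_d$ gives $rb_r\ge(d/2-r)\lambda_d\ge r\lambda_d$.

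The choice $s=a$ gives $\sum_jh_a(l_j)\le rb_r+ra\le2ra$. For the last bound, use $h_s(l_j)\le s$ for $j\le r$ and $h_s(l_j)\le l_j$ for $j>r$.

*Proof of (ii).* The product $ra_r$ is nonincreasing in $r$, so $a_{r/2}\ge2a_r$. Let $a=a_r$ and $a^*\ge2a$. Then
$$h_{a^*}(X)-h_a(X)=(a^*-a)\,Y_aY_{a^*}.$$
We use (10) for $a$ and the first part of (11) for $a^*$. Since $a\xi_i/2\le(a^*-a)l_i/(l_i+a^*)\le l_i$, the $i$-th entry of the symbol is at least
$$\tfrac12a\xi_i^2-2d\xi_i-2\sum_j\xi_j\ \ge\ -\frac{2d^2}a-4r\ \ge\ -5r.$$
Letting $a^*\to\infty$ covers $X-H^{(r)}$.

*Proof of (iii).* Fix $\lambda$, put $a=a_r(\lambda)$, and let $s$ attain the maximum that defines $b_r(\lambda)$.

*Step 1: the change of the truncation level.* Put $u=s-1$ and $\delta(x)=s^2/(r(x+u)^2)$. The function $h_s$ is increasing and concave, and $l_k\ge1$ whenever $\lambda-e_k$ is a diagram. Inserting the same $s$ into the definition of $b_r(\lambda-e_k)$ gives
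$$0\le a-a_r(\lambda-e_k)\le\delta(l_k)\le1.\tag{13}$$
By Lemma 4,
$$D:=\sum_knq_k\,\delta(l_k)=\operatorname{tr}_0[X\delta(X)].$$
Since $rX\delta(X)=(s/u)^2\,u(Y_u-Y_u^2)$, the last part of (11) yields
$$rD\le\frac{s^2}{u^2}\sum_j\Big(\frac{l_ju^2}{(l_j+u)^2}+2d\Big)\le\sum_jl_jh_s'(l_j)+O(d^2).$$
Here we used $l_ju^2/(l_j+u)^2\le\min\{u,\ l_jh_s'(l_j)\}$.

We have $h_s(x)=xh_s'(x)+s\,\partial_sh_s(x)$. If $s>4d$, optimality gives $\sum_j\partial_sh_s(l_j)=r$, so
$$\sum_jl_jh_s'(l_j)=\sum_jh_s(l_j)-rs\le rb_r.$$
If $s=4d$, then $\sum_jl_jh_s'(l_j)\le\sum_jh_s(l_j)=rb_r$. In both cases $D\le b_r+O(d^2/r)$, with a constant independent of $\kappa$. We fix $\kappa$ so large that
$$d^2/r\le a-D\le a.\tag{14}$$

*Step 2: linearisation.* Work on the block $\lambda'=\lambda-e_k$, with the same parameter $a$. The bound $\sum_j\xi_j\le2r$ still holds there. By (11), the symbol of $\partial_ah_a(X_{n-1})$ has entries at least $-5r/a$. By (9), the symbol of $\partial_t^2h_t(X_{n-1})$ is $O(1/a)$ for $a-1\le t\le a$. Taylor's theorem and (13) therefore give
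$$h_{a_r(\lambda')}(X_{n-1})\succcurlyeq h_a(X_{n-1})-\delta(l_k)\,\partial_ah_a(X_{n-1})-O\big(\delta(l_k)\,r/a\big)\mathbf 1.$$
Apply $n\operatorname{Sym}$, compress to the block $\lambda$, and sum over $k$. Using (12) and its derivative in $a$, we obtain
$$n\operatorname{Sym}H^{(r)}_{n-1}-(n-1)H^{(r)}_n\ \succcurlyeq\ aY_a-Xg_a(X)-DY_a^2+X\delta(X)\,\partial_ag_a(X)-O(Dr/a)\mathbf 1.\tag{15}$$
If $\lambda_d=0$, the term $k=d$ is absent. This does not matter, because then $XP_d=0$.

*Step 3: the symbol of the right side.* The last term in (15) is $O(r)$ by (14). The preceding term has symbol $O(1)$ by (9), because $\pi_\lambda(a)=O(1)$ and $\partial_a(a^2\pi_\lambda(a))=O(a)$.

Since $a(Y_a-Y_a^2)=a^2X(X+a)^{-2}$, the first three terms add up to
$$(a-D)Y_a^2-(\pi_\lambda(a)-1)\,a(Y_a-Y_a^2)-\pi_\lambda(a)\,\frac{a(Y_a-Y_a^2)}{(X+a)^2-1}.$$
The final fraction has symbol $O(1/a)$ by (9), and $0\le\pi_\lambda(a)-1\le2d/a$. By (11) and (14), the $i$-th entry of the total symbol is thus at least
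$$\frac{d^2}r\,\xi_i^2-4d\,\xi_i-O(r)\ \ge\ -O(r).\qquad∎$$

### 5. Proof of Theorem 3

Put $c_0=1/(40(c_1+5))$. The scheme passes through a sequence of *stages*, determined by the length of the last row.

- The initial stage has the residual $K^{\rm in}_n=X_n/n$.
- There is a stage for each $r\in\{1,2,4,\dots\}$ with $r\le d/4$. It begins when $\lambda_d$ reaches $m_{\lceil r/2\rceil}$. On the block $\lambda$, its residual is
$$K^{(r)}_n=\frac{H^{(r)}_n+(c_1r-\beta_r\lambda_d)\mathbf 1}n,\qquad\beta_r=(c_1+5)\sum_{r'=1,2,4,\dots,r}\frac{r'}{m_{\lceil r'/2\rceil}-1}.$$
- The final stage begins when $\lambda_d$ reaches $m_{\lceil d/8\rceil}$. Its residual is $0$.

On each block, $K_n$ is the residual of the latest stage that has begun. Note the following property:

$(*)$ If $\lambda_d\ge m_j$, then the current stage is final or has $r\ge j$.

Indeed, for $j\le d/8$ the least power of two $r\ge j$ satisfies $r\le d/4$ and $\lceil r/2\rceil\le j$. For larger $j$, the final stage has begun.

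The hypothesis $\sum_j1/m_j\le c_0$ enters twice. Grouping the indices dyadically gives $\sum_rr/m_{\lceil r/2\rceil}\le5c_0$, and hence $\beta_r\le1/4$. Also $m_j\ge j/c_0$, so the final threshold exceeds $9d$.

**The hypotheses of Lemma 2.** The symmetry is clear, and $K_1=X_1$. Since $X\ge\lambda_d$ and $a_r\ge\lambda_d$, we have $H^{(r)}\ge\lambda_d/2$. Hence $K_n\ge0$.

Next, the residual $K'$ of any fixed stage satisfies $\operatorname{Sym}K'_{n-1}\succcurlyeq K'_n$. For the initial and final stages this is an equality. For the part $(H^{(r)}_n+c_1r)/n$, it is Lemma 5(iii). The part $-\beta_r\lambda_d/n$ contributes the scalar $\beta_r(nq_d-\lambda_d)/(n(n-1))$, which is nonnegative by (3).

A change of stage can occur only when a box is added to the last row. If $K'$ and $K''$ are the residuals of the stages of $\lambda$ and $\lambda-e_d$, then on the block $\lambda$
$$\Delta_n=\big(\operatorname{Sym}K'_{n-1}-K'_n\big)+\operatorname{Sym}\big(\Pi_{\lambda-e_d}(K''_{n-1}-K'_{n-1})\big).\tag{16}$$
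It therefore suffices to show that the difference of consecutive residuals has a nonnegative symbol whenever the last row is one box below the relevant threshold. If several thresholds coincide, these differences telescope.

On entering stage $r$, Lemma 5(ii) bounds each entry of that symbol, multiplied by the number of boxes, from below by
$$-5r-c_1r+(c_1+5)r=0.$$
On entering the final stage, the last row has some length $\ell\ge8d$. By (11) and Lemma 5(i), the corresponding bound is $\ell/2-2d-\ell/4\ge0$. If there are no intermediate stages, it is $\ell-d+1\ge0$.

So Lemma 2 applies. At a full-rank state the final stage is reached almost surely. Hence $\operatorname{tr}K_n[\rho]=\Pr[N>n]\to0$. Since $K_n[\rho]\ge0$, the scheme is unbiased.

**Proof of (1).** In stage $r$, the bound (11) and Lemma 5(i) give
$$t(\lambda)\le\frac2n\sum_{j>r}\lambda_j+O(d^2/n).$$
By $(*)$, every $j>r$ has $\lambda_d<m_j$. As $t\le1$, in all stages
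$$t(\lambda)\le\frac2n\sum_j\lambda_j\mathbf 1[\lambda_d<m_j]+\min\{1,Cd^2/n\}\,\mathbf 1[m_1\le\lambda_d<m_d].$$
The sum over $j$ is a tail sum of $\lambda$. In the word model, we may therefore bound it by replacing $\lambda_j$ with the number $\nu_j$ of letters $j$. Deleting a letter cannot increase $\lambda_d$. Summing over the positions of the letter $j$ thus gives
$$\mathbb E\big[\nu_j\mathbf 1[\lambda_d^{(n)}<m_j]\big]\le n\rho_j\Pr[\lambda_d^{(n-1)}<m_j]=n\rho_j\Pr[\tau_{m_j}\ge n].$$
This proves (1).

**Proof of (2).** We analyse the first change of stage. Put $m=m_1$ and $n=\tau_m-1$, and let $\lambda=\lambda^{(n)}$. Let $w$ be the symbol of $X_n/n$ on this block, so that $w_i=(\lambda_i+d+1-2i)/n$ and $\sum_iw_i=1$. Let $v$ be the symbol, on the same block, of the residual of the stage being entered. We have shown that $w-v\ge0$.

Define a probability law $\mathbb Q$ for $(n,\lambda,U)$ by the density
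$$\operatorname{tr}\big[(M_U\otimes\mathbf 1)\,\Pi_{\lambda+e_d}\,\rho^{\otimes(n+1)}\big],\qquad\lambda_d=m-1.$$
In Lemma 2, we decompose the second term of (16) according to the integral that defines $[w-v]$. The resulting outcomes have law $\gamma\,d\mathbb Q$, where $\gamma=1-\sum_iv_i$. Their output is $U\operatorname{diag}(w-v)U^\dagger/\gamma$. All other outcomes have error at most $2$. With $\tilde\rho=U\operatorname{diag}(w)U^\dagger$, it follows that
$$\mathbb E\|\hat\rho-\rho\|_1\le\mathbb E_{\mathbb Q}\|\tilde\rho-\rho\|_1+4\,\mathbb E_{\mathbb Q}\|v\|_1.\tag{17}$$

The projector onto the event $\tau_m=n+1$ commutes with $\rho^{\otimes(n+1)}$ and with permutations of the first $n$ copies. These events are disjoint and have total probability one. Hence an observable on the first one or two copies keeps its mean when it is averaged over the first $\tau_m-1$ copies. This gives
$$\mathbb E_{\mathbb Q}\,\tilde\rho=\rho,\qquad\mathbb E_{\mathbb Q}\,\chi=\operatorname{tr}\rho^2,\qquad\mathbb E_{\mathbb Q}\,\frac1n\sum_{j>j_0}\lambda_j\le\sum_{j>j_0}\rho_j.\tag{18}$$
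Here
$$\chi=\frac{\sum_i\lambda_i(\lambda_i-2i+1)}{n(n-1)}\in[-1,1]$$
is the value of the averaged transposition on the block $\lambda$. For the inequality in (18), use the projector onto the eigenvectors $j>j_0$ and the fact that $\lambda$ majorises all weights of $V_\lambda$.

Expanding the squares gives $\operatorname{tr}\tilde\rho^2\le\chi+2d/n+d^3/n^2$. By (18),
$$\mathbb E_{\mathbb Q}\|\tilde\rho-\rho\|_1^2\le d\,\mathbb E_{\mathbb Q}\|\tilde\rho-\rho\|_2^2\le\mathbb E_{\mathbb Q}\big[2d^2/n+d^4/n^2\big].$$
By (11), Lemma 5(i) and $(*)$,
$$\|v\|_1\lesssim\frac1n\Big(\sum_{j>j_0}\lambda_j+d^2\Big).$$
Here the term $\beta_r\lambda_d$ is controlled by $\lambda_d\le2h_a(l_i)$.

Finally, (4) and $d^2\rho_d\le R_1$ give $\mathbb E_{\mathbb Q}[d^4/n^2]\lesssim(R_1/m)^2$. Inserting these bounds into (17) proves (2) when $R_1\le m$. Otherwise (2) is trivial. ∎

## D. Choosing the Thresholds

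It remains to prove Theorem 1(b). Write $\theta=1-\alpha=p\alpha$ and $Z=\operatorname{tr}\rho^\alpha$, so that $R_p=Z^{1/\theta}$ and $R_p^p=Z^{1+p}$. Hölder's inequality gives
$$d^{1+\alpha}\le T^\alpha Z,\qquad\text{equivalently}\qquad d^{2+p}\le TR_p^p.\tag{19}$$

**The preliminary experiment.** Run weak Schur sampling twice, each time on fresh copies and until the time $\tau_1$. Let $n$ be the total number of copies used. Then measure the diagram $\lambda$ of $n$ further copies, and set
$$x_j=\frac{\lambda_j+d}n,\qquad S=\sum_jx_j^\alpha\ge1.$$
This uses $2n$ copies, and $\|n\|_p\lesssim T$ by Lemma 1.

We can write $n=\sum_jW_j$, where $W_j$ is distributed as the waiting time for the second letter $j$. By (4), $\mathbb E[1/(\rho_jW_j)]\le1$. Jensen's inequality with weights $1/(T\rho_j)$ then gives $\mathbb E[1/n]\le1/T$.

O'Donnell and Wright [21, Theorem 1.4] proved that, for fixed $n$,
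$$\mathbb E\lambda_j\le n\rho_j+2\sqrt{n\min\{1,d\rho_j\}}.$$
Therefore $\mathbb Ex_j\le2\rho_j+2d/T$. In the other direction, Lemma 1 and $T_j\le d/\rho_j$ give $\Pr[x_j<t\rho_j]\le2e^{-c'/t}$ for all $t>0$, with a universal $c'>0$.

For each fixed $q>0$, we conclude that
$$\|S\|_{1+p}\lesssim Z,\qquad\mathbb Ex_j^{-q}\lesssim\rho_j^{-q},\qquad\mathbb ES^{-q}\lesssim Z^{-q}.\tag{20}$$
The first bound follows from Minkowski's inequality and (19). The third follows from the second by Jensen's inequality with weights $\rho_j^\alpha/Z$.

**The thresholds.** Let $m_0=\lceil C'S^{1/\theta}/\varepsilon^2\rceil$, where $C'\ge3/c_0$ depends only on $p$ and is fixed below. Set $m_j=m_0$ for $j\le c_0m_0/3$. For all other $j$, set
$$m_j=\max\Big\{m_0,\ \Big\lceil\frac3{c_0}\min\{d,\ Sx_j^{-\alpha}\}\Big\rceil\Big\}.$$
These thresholds are nondecreasing, and
$$\sum_j\frac1{m_j}\le\frac{c_0}3+\frac{c_0}3\sum_j\Big(\frac1d+\frac{x_j^\alpha}S\Big)=c_0.$$
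We now run the scheme of Theorem 3 on fresh copies. It is unbiased for every result of the preliminary experiment, and hence unbiased overall.

**Accuracy.** Since $\sqrt{\rho_j}\le\operatorname{tr}\sqrt\rho/j$, we have $\sum_{j>j_0}\rho_j\le\min\{1,R_1/j_0\}$. Apply (2) with $j_0=\min\{d,\lfloor c_0m_0/3\rfloor\}$. Together with (20), this gives
$$\mathbb E\|\hat\rho-\rho\|_1\lesssim\mathbb E\sqrt{R_1/m_0}\lesssim\varepsilon\sqrt{R_1/(C'R_p)},$$
with constants independent of $C'$. As $R_1\le R_p$, a sufficiently large $C'$ makes the error at most $\varepsilon$.

**Number of copies.** If $m_1<m_d$, then $m_d\le\lceil3d/c_0\rceil$. In that case the moments of $\tau_{m_d}$ are controlled by $d/\rho_d$, because $T\le d/\rho_d$.

Multiply (1) by $n^{p-1}$ and sum over $n$. Use Lemma 1, the bound $\min\{1,x\}\le x^\theta$, and the identity $p-\theta=p\theta$. Including the preliminary experiment, we find
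$$\mathbb EN^p\lesssim T^p+\frac1{\rho_d^p}\,\mathbb E\sum_j\rho_jm_j^p+d^{2\theta}\Big(\frac d{\rho_d}\Big)^{p\theta}.$$
By (19), the last term is at most $\big(T(R_p/\rho_d)^p\big)^\theta\le(T+R_p/\rho_d)^p$.

For the middle term, (20) and Hölder's inequality give
$$\mathbb Em_0^p\lesssim\varepsilon^{-2p}Z^{1+p},\qquad\mathbb E\big[S^px_j^{-\theta}\big]\le\|S\|_{1+p}^p\,\big(\mathbb Ex_j^{-p}\big)^{\alpha}\lesssim Z^p\rho_j^{-\theta}.$$
Since $\sum_j\rho_j^{1-\theta}=Z$, we obtain $\mathbb E\sum_j\rho_jm_j^p\lesssim\varepsilon^{-2p}R_p^p$. Altogether,
$$\|N\|_p\lesssim\operatorname{tr}\rho^{-1}+\frac{R_p(\rho)}{\varepsilon^2\rho_d}.\qquad∎$$
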